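\documentclass{article}

\usepackage[english]{babel}
\usepackage{amsfonts,amssymb,amsmath,amsthm,enumitem,booktabs}
\usepackage[top=2cm,bottom=3cm,left=2cm,right=2cm]{geometry}
\usepackage{sectsty}\sectionfont{\normalsize}\subsectionfont{\normalsize}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\numberwithin{table}{section}

\renewcommand{\epsilon}{\varepsilon}
\newcommand{\e}{{\rm e}}
\newcommand{\dd}{{\rm d}}
\newcommand{\DD}{\mathcal D}
\newcommand{\NN}{\mathcal N}
\newcommand{\EE}{\mathcal E}

\begin{document}

\title{\Large From exact sampling to a square-root law for $C^1$ B-spline mass matrices of large degree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

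\begin{abstract}
Consider the Galerkin discretization of the one-dimensional Dirichlet Laplacian by B-splines of degree $p$ and smoothness $C^0$ or $C^1$ on $n$ equal elements. Barbarino, Ekstr\"om, Garoni, Meadon, Serra-Capizzano, and Vassalos observed numerically that the eigenvalues of the resulting matrices are exact samples of the branches of the spectral symbol, on uniform grids that differ only in their endpoints. For the $C^1$ mass matrix, a single exceptional branch is sampled at both endpoints. We ask what singles out this branch and where it lies as $p\to\infty$. We prove that, for all sufficiently large $p$, it marks the only change of order between the Dirichlet and Neumann eigenvalues of one element, and that the number of branches above it is
\[ \bigl\lfloor\sqrt{\sigma_*p}-\kappa_*+O(p^{-1/2})\bigr\rfloor,\qquad\sigma_*\approx1.161,\qquad\kappa_*\approx0.656, \]
where $\sigma_*$ is the unique positive root of an explicit transcendental equation. The conjectured rule based on the integer sequence A186348, which gives asymptotically $\sqrt{2p}$, therefore fails for every large $p$. We also prove, for every degree, that exact sampling holds with a choice of endpoints independent of $n$, and we establish the conjectured choice for the generalized eigenvalue problem. For the $C^0$ mass matrix we establish the conjectured choice when $p$ is sufficiently large.
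\end{abstract}

\section{Introduction}

In this paper, $p\ge1$ is a polynomial degree and $k\in\{0,1\}$ is an order of smoothness, with $k\le p-1$. Discretize the problem
\[ -u''=\lambda u\ \mbox{ in }(0,1),\qquad u(0)=u(1)=0, \]
by the Galerkin method with B-splines of degree $p$ and class $C^k$ on $n$ equal elements. This gives a stiffness matrix $K_{n,p,k}$, a mass matrix $M_{n,p,k}$, and the matrix $L_{n,p,k}=M_{n,p,k}^{-1}K_{n,p,k}$ of the generalized eigenvalue problem, all of size $n(p-k)+k-1$. As $n\to\infty$, the matrices
\begin{equation}\label{three}
n^{-1}K_{n,p,k},\qquad nM_{n,p,k},\qquad n^{-2}L_{n,p,k}
\end{equation}
have asymptotic spectral distributions described by $(p-k)\times(p-k)$ matrix-valued symbols on $[0,\pi]$; see \cite[Theorem~6.17]{GLT}. One therefore expects each spectrum to split into $p-k$ parts, each close to the samples of one eigenvalue branch of the symbol.

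Under suitable assumptions, this expectation was turned into a uniform convergence theorem by Bogoya, B\"ottcher, and Maximenko \cite{BBM} for scalar symbols, and by Barbarino, Ekstr\"om, Garoni, Meadon, Serra-Capizzano, and Vassalos \cite{source} for matrix-valued symbols. For the matrices \eqref{three}, the high-precision computations in \cite[Appendix~A]{source} indicate that there is no sampling error at all. The following definition describes the phenomenon.

\begin{definition}[\textbf{exact pattern}]
Let $X_n$ be one of the matrices \eqref{three}, let $g$ be its symbol, and let $\lambda_1(g(\theta))\le\ldots\le\lambda_{p-k}(g(\theta))$ be the branches. A pattern is a list $(E_1,\ldots,E_{p-k})$ of subsets of $\{0,\pi\}$. It is exact for $X_n$ if the eigenvalues of $X_n$, counted with multiplicity, are
\[ \lambda_j(g(\theta)),\qquad\theta\in\Bigl\{\frac{i\pi}n:i=1,\ldots,n-1\Bigr\}\cup E_j,\qquad j=1,\ldots,p-k. \]
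\end{definition}

The patterns reported in \cite{source} for $n^{-2}L_{n,p,k}$ and $nM_{n,p,0}$ are governed by the parity of $p+j$. The pattern for $nM_{n,p,1}$ is more surprising. Put $\theta_m=0$ for $m$ even and $\theta_m=\pi$ for $m$ odd. For $1\le\alpha\le p-2$, let $\EE(\alpha)$ be the pattern
\begin{equation}\label{Ealpha}
E_{p-r}=\begin{cases}\emptyset,&r=1,\\ \{\theta_{r-1}\},&2\le r\le\alpha,\\ \{0,\pi\},&r=\alpha+1,\\ \{\theta_r\},&\alpha+2\le r\le p-1.\end{cases}
\end{equation}
It has one exceptional branch, which is sampled at both endpoints and has $\alpha$ branches above it. Conjecture~A.2 of \cite{source}, based on computations for $p\le100$, asserts that $\EE(\alpha_p)$ is exact for all $p\ge3$, where $\alpha_p$ is the least positive integer such that
\begin{equation}\label{oeis}
\sum_{m=1}^{\alpha_p}a(m)\le p\le\sum_{m=1}^{\alpha_p+1}a(m),\qquad a(m)=m+\bigl\lfloor\sqrt{8m}\bigr\rfloor.
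\end{equation}
Here $a(m)$ is the sequence A186348 of the On-Line Encyclopedia of Integer Sequences. We ask what produces an exceptional branch, and what law its position obeys as $p\to\infty$.

Several exact eigenvalue formulas are known for related matrices. The closest are those of Ekstr\"om, Furci, and Serra-Capizzano \cite{EFS} for Lagrangian finite elements. Quadratic and cubic $C^0$ elements are treated in \cite{Deng,DengErn}, where the eigenvalues of bubble functions complete the spectrum. Splines of maximal smoothness, whose symbols are scalar, are treated in \cite{nlaa} for low degrees and in \cite{LMRSS,RMS} for outlier-free subspaces. As far as we know, the exceptional branch has not been analyzed. Our results are the following.
\begin{itemize}[nolistsep,leftmargin=*]
\item Theorem~\ref{T1} shows that each of the matrices \eqref{three} has an exact pattern for every $p$, and that exactness does not depend on $n$. The proof is the classical argument of odd reflection and Fourier decomposition, used for splines for instance in \cite{MTT}. It reduces the problem to comparing the Dirichlet and Neumann eigenvalues of one element.
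\item Theorem~\ref{T2}, the central result, answers the question above. For all sufficiently large $p$, the two spectra change order exactly once, and the exceptional branch has $\sqrt{\sigma_*p}+O(1)$ branches above it, where $\sqrt{\sigma_*}\approx1.077$. Consequently, \cite[Conjecture~A.2]{source} is false.
\item Theorem~\ref{T3} proves the pattern conjectured for $n^{-2}L_{n,p,k}$ for all $p$, and the pattern conjectured for $nM_{n,p,0}$ for all sufficiently large $p$.
\end{itemize}
The analysis of the mass matrices rests on the known spectral decomposition of the Bernstein mass matrix \cite{AK,LS} and on the Gantmacher--Krein theory of totally positive matrices \cite{Pinkus}.

The results are stated in Section~\ref{main} and proved in Section~\ref{proofs}. Section~\ref{examples} compares them numerically with \eqref{oeis}, and Section~\ref{conc} lists what remains open.

\section{Main results}\label{main}

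\subsection{Notation and terminology}

Congruences $i\equiv j$ are modulo $2$. Spectra are multisets, and their unions add multiplicities. The numbers of positive and negative eigenvalues of a real symmetric matrix $H$ are $n_+(H)$ and $n_-(H)$. The letter $C$ denotes positive constants that do not depend on $p$ or $n$ and may change from line to line.

\medskip\noindent\textbf{Galerkin matrices and symbols.}
Take the knots $0$ and $1$ with multiplicity $p+1$, and the knots $1/n,\ldots,(n-1)/n$ with multiplicity $p-k$. Discard the first and the last of the associated B-splines of degree $p$. Then $M_{n,p,k}$ and $K_{n,p,k}$ are the Gram matrices in $L^2(0,1)$ of the remaining B-splines and of their derivatives. Let $\beta_1,\ldots,\beta_{p-k}$ be the first $p-k$ B-splines of degree $p$ on the knots $0,1,2,\ldots$, each of multiplicity $p-k$. The symbols of the matrices \eqref{three} are, in order,
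\[ f_{p,k}(\theta)=\sum_{\ell\in\mathbb Z}\e^{{\rm i}\ell\theta}\Bigl[\int_{\mathbb R}\beta_j'(t)\beta_i'(t-\ell)\dd t\Bigr]_{i,j},\qquad h_{p,k}(\theta)=\sum_{\ell\in\mathbb Z}\e^{{\rm i}\ell\theta}\Bigl[\int_{\mathbb R}\beta_j(t)\beta_i(t-\ell)\dd t\Bigr]_{i,j},\qquad e_{p,k}=h_{p,k}^{-1}f_{p,k}. \]

\medskip\noindent\textbf{The function $W$.}
Let $\varphi(v)=v/(1-\e^{-v})$. For $\sigma>0$, define
\[ I(\sigma)=\log(\e^\sigma-1),\qquad P(\sigma)=\frac{\pi^2}6+\int_0^\sigma\varphi(v)\dd v,\qquad Q(\sigma)=-2\zeta(3)+\int_0^\sigma v\varphi(v)\dd v, \]
where $\zeta$ is the Riemann zeta function, and
\begin{equation}\label{W}
A=\sigma^2+\e^{-\sigma}Q,\qquad B=2\sigma P-Q+\e^{-\sigma}P^2,\qquad W=A-\frac{I}{\pi^2+I^2}\,B.
\end{equation}

\subsection{Statements of the main results}

The first theorem removes $n$ from the problem.

\begin{theorem}\label{T1}
Let $p\ge1$ and $0\le k\le\min(1,p-1)$, and let $\{X_n\}_n$ be one of the three sequences \eqref{three}. There is a pattern that is exact for $X_n$ for all $n\ge1$. Moreover, a pattern that is exact for one value of $n$ is exact for all $n\ge1$.
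\end{theorem}

In particular, \cite[Conjecture~A.1]{source}, which extends the stiffness patterns computed for $n\le100$ to all $n$, follows from its case $n=1$. The constant in the second theorem is defined by the next lemma.

\begin{lemma}\label{root}
The function $W$ has exactly one zero $\sigma_*$ in $(0,\infty)$. It satisfies $\log2<\sigma_*<7/4$ and $W'(\sigma_*)>0$.
\end{lemma}

We set
\[ \kappa_*=\frac12+\frac2\pi\arctan\frac{I(\sigma_*)}\pi,\qquad x_p=\sqrt{\sigma_*p}-\kappa_*. \]

\begin{theorem}\label{T2}
There are constants $p_0$ and $C$ such that the following properties hold for all $p\ge p_0$.
\begin{itemize}[nolistsep,leftmargin=*]
\item There is an integer $\alpha$ such that the pattern $\EE(\alpha)$ in \eqref{Ealpha} is exact for $nM_{n,p,1}$ for all $n\ge1$.
\item If $\EE(\alpha)$ is exact for $nM_{n,p,1}$ for some $n$, then
\[ \bigl\lfloor x_p-Cp^{-1/2}\bigr\rfloor\le\alpha\le\bigl\lfloor x_p+Cp^{-1/2}\bigr\rfloor. \]
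\end{itemize}
\end{theorem}

The two bounds coincide unless $p$ is within a bounded distance of one of the numbers $(m+\kappa_*)^2/\sigma_*$, $m\in\mathbb N$. Hence $\alpha=\lfloor x_p\rfloor$ for all but $O(\sqrt N)$ of the degrees $p\le N$.

\begin{corollary}\label{false}
Let $\alpha_p$ be defined by \eqref{oeis}. If $p$ is sufficiently large, there is no $n$ for which $\EE(\alpha_p)$ is exact for $nM_{n,p,1}$. The same is true for every sequence $\alpha_p$ with $\alpha_p/\sqrt{2p}\to1$.
\end{corollary}
\begin{proof}
Since $a(m)=m+O(\sqrt m)$, the rule \eqref{oeis} gives $\alpha_p/\sqrt{2p}\to1$. Apply Theorem~\ref{T2} and the inequality $\sigma_*<7/4$.
\end{proof}

The last theorem covers the two cases in which there is no change of order. Its first statement is \cite[Conjecture~A.3]{source}. Its second statement is the case $k=0$ of \cite[Conjecture~A.2]{source}, for large $p$.

\begin{theorem}\label{T3}
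The following patterns are exact for all $n\ge1$.
\begin{enumerate}[nolistsep,leftmargin=*]
\item For $n^{-2}L_{n,p,k}$, with $p\ge1$ and $0\le k\le\min(1,p-1)$:
\[ E_j=\begin{cases}\emptyset,&p+j\mbox{ even},\\ \{0,\pi\},&p+j\mbox{ odd and }j>1,\\ \{\pi\},&p+j\mbox{ odd and }j=1.\end{cases} \]
\item For $nM_{n,p,0}$, with $p$ sufficiently large: $E_p=\emptyset$, and $E_j=\{\theta_{p-j}\}$ for $j<p$.
\end{enumerate}
\end{theorem}

\section{Proofs of the main results}\label{proofs}

\subsection{Reduction to one element}

Let $\mathbb P_p$ be the space of polynomials of degree at most $p$, with the Bernstein basis $b_i(t)=\binom pit^i(1-t)^{p-i}$, $i=0,\ldots,p$. For $u=\sum_ic_ib_i$, set
\[ \mathsf k(u)=\int_0^1|u'|^2,\qquad\mathsf m(u)=\int_0^1|u|^2,\qquad\mathsf c(u)=\sum_{i=1}^{p-1}|c_i|^2+\frac{1-k}2\bigl(|c_0|^2+|c_p|^2\bigr). \]
We associate the Rayleigh quotients $\mathsf k/\mathsf c$, $\mathsf m/\mathsf c$, $\mathsf k/\mathsf m$ with the three matrices \eqref{three}. Once the quotient is fixed, $\Lambda(V)$ denotes its spectrum on a subspace $V$. The Dirichlet and Neumann spaces are
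\[ \DD=\{u\in\mathbb P_p:u(0)=u(1)=0\},\qquad\NN=\begin{cases}\mathbb P_p,&k=0,\\ \{u\in\mathbb P_p:u'(0)=u'(1)=0\},&k=1.\end{cases} \]
The form $\mathsf c$ is positive definite on both. We say that $u$ has parity $\epsilon$ if $u(1-t)=(-1)^\epsilon u(t)$, and we write $\DD^\epsilon$ and $\NN^\epsilon$ for the subspaces of parity $\epsilon$.

\begin{lemma}\label{reduction}
Let $X_n$ be one of the matrices \eqref{three} and let $g$ be its symbol. Then
\[ {\rm spec}\,X_n=\Lambda(\DD^0)\cup\Lambda(\DD^1)\cup\bigcup_{i=1}^{n-1}{\rm spec}\,g\Bigl(\frac{i\pi}n\Bigr),\qquad{\rm spec}\,g(\theta_m)=\Lambda(\DD^{m-1})\cup\Lambda(\NN^m). \]
\end{lemma}
\begin{proof}
Rescale $[0,1]$ to $[0,n]$. The B-spline coefficients of a spline are the values of its blossom at $p$ consecutive knots. All knots have multiplicity at least $p-1$, so these values are the Bernstein coefficients $c_1,\ldots,c_{p-1}$ of each element together with, if $k=0$, the values at the knots. Hence $n^{-1}K_{n,p,k}$, $nM_{n,p,k}$, and the identity matrix represent the sums of $\mathsf k$, $\mathsf m$, and $\mathsf c$ over the $n$ elements.

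Let $\mathcal S$ be the space of complex $2n$-periodic splines of degree $p$ and class $C^k$ with integer breakpoints, and sum the three forms over a period. Since $k\le1$, odd periodic extension maps the Galerkin space bijectively onto the odd functions in $\mathcal S$, and it doubles the forms. The unit shift preserves the forms. So $\mathcal S$ is the direct sum, orthogonal for all three forms, of the spaces
\[ \mathcal S_\theta=\{u\in\mathcal S:u(t+1)=\e^{-{\rm i}\theta}u(t)\},\qquad\theta=i\pi/n,\qquad-n<i\le n. \]
The elements of $\mathcal S_\theta$ are the functions $\sum_{\ell,j}y_j\e^{-{\rm i}\ell\theta}\beta_j(t-\ell)$ with $y\in\mathbb C^{p-k}$. On each element, the three forms take the values $y^*f_{p,k}(\theta)y$, $y^*h_{p,k}(\theta)y$, and $y^*y$. The spectrum on $\mathcal S_\theta$ is therefore that of $g(\theta)$.

The reflection $u(t)\mapsto u(-t)$ preserves the forms and exchanges $\mathcal S_\theta$ with $\mathcal S_{-\theta}$. For $0<\theta<\pi$, the odd part of $\mathcal S_\theta\oplus\mathcal S_{-\theta}$ thus carries one copy of ${\rm spec}\,g(\theta)$. Finally, restriction to $[0,1]$ identifies the odd and even parts of $\mathcal S_0$ with $\DD^1$ and $\NN^0$, and those of $\mathcal S_\pi$ with $\DD^0$ and $\NN^1$.
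\end{proof}

\subsection{Proof of Theorem~\ref{T1}}

\begin{proof}[Proof of Theorem~{\rm\ref{T1}}]
By Lemma~\ref{reduction}, a pattern is exact for $X_n$ if and only if
\begin{equation}\label{exact}
\{\lambda_j(g(\theta)):\theta\in E_j,\ j=1,\ldots,p-k\}=\Lambda(\DD^0)\cup\Lambda(\DD^1).
\end{equation}
This condition does not involve $n$. It can be satisfied because $\Lambda(\DD^1)\subseteq{\rm spec}\,g(0)$ and $\Lambda(\DD^0)\subseteq{\rm spec}\,g(\pi)$.
\end{proof}

\subsection{Interlacing for the mass matrices}\label{secint}

In Sections~\ref{secint}--\ref{secT2}, the quotient is $\mathsf m/\mathsf c$ and $p\ge3$. Let $d_m$ be the $\lceil m/2\rceil$th largest element of $\Lambda(\DD^{m-1})$, for $1\le m\le p-1$. Let $\nu_m$ be the $\lceil m/2\rceil$th largest element of $\Lambda(\NN^{m-1})$, for $1\le m\le p+1-2k$. Both are set to $0$ for larger $m$. Let $G=[\int_0^1b_ib_j]_{i,j=0}^p$ be the Bernstein mass matrix.

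A matrix is strictly totally positive if all its minors are positive. For a real vector $x$, let $V^-(x)$ be the number of sign changes after the zero entries are deleted. Let $V^+(x)$ be the largest number of sign changes obtainable by giving signs to the zero entries. We use two classical facts about a square strictly totally positive matrix $Y$ \cite[Chapters~3 and~5]{Pinkus}.
\begin{itemize}[nolistsep,leftmargin=*]
\item $V^+(Yx)\le V^-(x)$ for all $x\ne0$.
\item The eigenvalues of $Y$ are positive and simple. An eigenvector $x$ of the $m$th largest one has $V^-(x)=V^+(x)=m-1$. In particular, its first and last entries are nonzero.
\end{itemize}

\begin{lemma}\label{interlace}
We have $d_1>\ldots>d_{p-1}$, and $\nu_{m+2}\le d_m\le\nu_m$ for $1\le m\le p-1$. If $k=1$, then also $\nu_1>\ldots>\nu_{p-1}$.
\end{lemma}
\begin{proof}
For increasing indices and increasing points in $(0,1)$, the determinant $\det[b_{i_r}(t_s)]$ is a positive multiple of a generalized Vandermonde determinant in the variables $t_s/(1-t_s)$, so it is positive. By the integral form of the Cauchy--Binet formula, $G$ is strictly totally positive. For $0\le\eta\le1$, define
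\[ Z_\eta x=(\eta x_1,x_1,\ldots,x_{p-1},\eta x_{p-1})^T,\qquad Y_\eta=Z_\eta^TGZ_\eta. \]
The matrix $Z_\eta$ has nonnegative minors and full column rank, so $Y_\eta$ is strictly totally positive. It commutes with reversal of the coordinates. Its $m$th eigenvector is therefore symmetric or antisymmetric, and the $m-1$ sign changes show that it has parity $m-1$. Thus the $m$th largest eigenvalue $\lambda(\eta)$ of $Y_\eta$ equals $d_m$ at $\eta=0$ and, if $k=1$, equals $\nu_m$ at $\eta=1$. This proves the strict orderings.

Let $x$ be the unit eigenvector for $\lambda(\eta)$ with $x_1>0$, and let $y=GZ_\eta x=(y_0,\ldots,y_p)^T$. Suppose that $y_0\le0$. The equation $Z_\eta^Ty=\lambda(\eta)x$ and the symmetry imply that $y_1,\ldots,y_{p-1}$ have the same signs as $x_1,\ldots,x_{p-1}$. Then $V^+(y)\ge m>V^-(Z_\eta x)$, which is impossible. Hence $\lambda'(\eta)=4y_0x_1>0$, and $d_m<\nu_m$ for $k=1$. For $k=0$, the inequality $d_m\le\nu_m$ follows from $\DD\subset\NN$.

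For both values of $k$, the space $\DD^{m-1}\cap\NN^{m-1}$ has codimension at most one in $\NN^{m-1}$. The min--max principle gives $\nu_{m+2}\le d_m$.
\end{proof}

The next lemma identifies the exceptional branch with a change of sign of $\nu_{m+1}-d_m$.

\begin{lemma}\label{criterion}
For $k=1$, the pattern $\EE(\alpha)$ is exact if and only if
\[ \nu_{m+1}\ge d_m\ \mbox{ for }1\le m\le\alpha,\qquad\nu_{m+1}\le d_m\ \mbox{ for }\alpha<m\le p-2. \]
For $k=0$, the second pattern in Theorem~{\rm\ref{T3}} is exact if $\nu_{m+1}\ge d_m$ for $1\le m\le p-1$.
\end{lemma}
\begin{proof}
Lemma~\ref{interlace} gives $\max(d_2,\nu_3)\le\nu_1$ and $\max(d_{m+2},\nu_{m+3})\le d_{m+1}\le\min(d_m,\nu_{m+1})$. By Lemma~\ref{reduction}, the $m$th and $(m+1)$st largest eigenvalues of $h_{p,k}(\theta_m)$, when they exist, are therefore $\max(d_m,\nu_{m+1})$ and $\min(d_m,\nu_{m+1})$. For $k=0$, the pattern selects the minimum for each $m=1,\ldots,p-1$, and \eqref{exact} follows.

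For $k=1$, the pattern $\EE(\alpha)$ selects the minimum for $m\le\alpha$ and the maximum for $\alpha<m\le p-1$. The selected values are non-increasing in $m$, because $\max(d_{m+1},\nu_{m+2})\le\min(d_m,\nu_{m+1})$ by Lemma~\ref{interlace}. So \eqref{exact} holds if and only if the $m$th selected value is $d_m$ for every $m$.
\end{proof}

\subsection{Secular equations}

Put
\[ q=p+1,\qquad t_j=\frac{j(j+1)}q,\qquad\Delta_j=t_{j+1}-t_{j-1}=\frac{2(2j+1)}q,\qquad\mu_j=\frac{(p!)^2}{(p-j)!\,(p+j+1)!}, \]
with $\mu_j=0$ for $j>p$. The eigenvalues of $G$ are $\mu_0>\ldots>\mu_p$, and an eigenvector for $\mu_j$ is the Bernstein coefficient vector of the Legendre polynomial of degree $j$ on $[0,1]$; see \cite[Theorem~2.1]{AK}. Away from the poles, define for $\lambda>0$
\[ S_i^\epsilon(\lambda)=\sum_{j\ge0,\ j\equiv\epsilon}\Delta_jt_j^i\,\frac{\mu_j}{\mu_j-\lambda}\quad(i=0,1,2),\qquad H^\epsilon(\lambda)=\begin{bmatrix}(q\lambda)^{-1}+S_0^\epsilon(\lambda)&S_1^\epsilon(\lambda)\\ S_1^\epsilon(\lambda)&S_2^\epsilon(\lambda)\end{bmatrix}. \]
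The following lemma applies the standard method for constrained and rank-one modified eigenvalue problems \cite{Golub}.

\begin{lemma}\label{secular}
Let $1\le m\le p-1-k$.
\begin{enumerate}[nolistsep,leftmargin=*]
\item $S_0^{m-1}$ is strictly increasing on $(\mu_{m+1},\mu_{m-1})$, and its zero in this interval is $d_m$.
\item Let $k=0$. Then $\nu_{m+1}>\mu_m$. If $\lambda\in(\mu_m,\mu_{m-1}]$ and $2(q\lambda)^{-1}+S_0^m(\lambda)<0$, then $\nu_{m+1}>\lambda$.
\item Let $k=1$. If $H^m(\mu_{m-1})$ is negative definite, then $\nu_{m+1}>d_m$. If $H^m(\mu_{m+1})$ is positive definite, then $\nu_{m+1}<d_m$.
\item Let $k=1$. For all $\lambda\ne\mu_m$ sufficiently close to $d_m$ with $\det H^m(\lambda)\ne0$,
\[ \nu_{m+1}>\lambda\quad\iff\quad(\mu_m-\lambda)\det H^m(\lambda)<0. \]
\end{enumerate}
\end{lemma}
\begin{proof}
Normalize the $j$th Legendre polynomial to have value $1$ at $0$. Its derivative at $0$ is $-j(j+1)$, and its squared $L^2$ norm is $1/(2j+1)$. Its coefficient vector thus has $c_0=1$, $c_0-c_1=qt_j/p$, and squared Euclidean norm $1/((2j+1)\mu_j)$.

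Expand a coefficient vector of parity $\epsilon$ in the orthonormal eigenvectors of $G$, with coordinates $\xi=(\xi_j)$, $j\equiv\epsilon$, $0\le j\le p$. Put $D={\rm diag}(\mu_j)$ and $v_i=(t_j^i\sqrt{q\Delta_j\mu_j})_j$ for $i=0,1$. Then
\[ v_0^T\xi=\sqrt2\,c_0,\qquad v_1^T\xi=\sqrt2\,\frac pq(c_0-c_1),\qquad v_0^Tv_0=1,\qquad v_i^T(D-\lambda)^{-1}v_{i'}=qS^\epsilon_{i+i'}(\lambda), \]
and the form $\mathsf m-\lambda\mathsf c$ has matrix $D-\lambda+\frac{1+k}2\lambda v_0v_0^T$.

1. The space $\DD^\epsilon$ is $v_0^\perp$, so every zero of $S_0^\epsilon$ belongs to $\Lambda(\DD^\epsilon)$. Between consecutive poles, $S_0^\epsilon$ increases from $-\infty$ to $+\infty$. These zeros account for all the eigenvalues.

2. Every zero of $1+\frac12q\lambda S_0^\epsilon(\lambda)$ belongs to $\Lambda(\NN^\epsilon)$. This function increases from $-\infty$ to $+\infty$ between consecutive poles, and from $-\infty$ to $1/2$ above the largest pole. Again, this accounts for all the eigenvalues. For $\epsilon\equiv m$, the first zero above $\mu_m$ is $\nu_{m+1}$.

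3--4. Now $\NN^m=v_1^\perp$. We count the positive eigenvalues of
\[ \begin{bmatrix}D-\lambda&v_0&v_1\\ v_0^T&-1/\lambda&0\\ v_1^T&0&0\end{bmatrix} \]
in two ways. The Schur complement of $D-\lambda$ is $-qH^m(\lambda)$, so the count is $n_+(D-\lambda)+n_-(H^m(\lambda))$. Eliminating the entry $-1/\lambda$ instead leaves the matrix of $\mathsf m-\lambda\mathsf c$ bordered by $v_1\ne0$. This has one more positive eigenvalue than the restriction of the form to $v_1^\perp$. Hence, for $\lambda\in[\mu_{m+1},\mu_{m-1}]\setminus\{\mu_m\}$, the number of elements of $\Lambda(\NN^m)$ greater than $\lambda$ is
\[ \lfloor m/2\rfloor+\delta,\qquad\delta=\begin{cases}n_-(H^m(\lambda)),&\lambda<\mu_m,\\ n_-(H^m(\lambda))-1,&\lambda>\mu_m.\end{cases} \]
Thus $\nu_{m+1}>\lambda$ if and only if $\delta\ge1$. Taking $\lambda=\mu_{m\mp1}$ and using property~1 proves property~3. By Lemma~\ref{interlace}, $\nu_{m+3}<d_m$ and, if $m\ge2$, $d_m<\nu_{m-1}$. Therefore $\delta\in\{0,1\}$ for $\lambda$ near $d_m$. Since the sign of $\det H^m(\lambda)$ is $(-1)^{n_-(H^m(\lambda))}$, property~4 follows.
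\end{proof}

\subsection{Small and large indices}

For $0\le l\le p$, let $\mathcal H_l(x,y)=S_0^{l+1}(\mu_l)x^2+2S_1^{l+1}(\mu_l)xy+S_2^{l+1}(\mu_l)y^2$.

\begin{lemma}\label{extreme}
There are constants $0<\tau_-\le1/4$ and $\tau_+\ge2$ such that the following properties hold for all sufficiently large $p$.
\begin{enumerate}[nolistsep,leftmargin=*]
\item If $t_l\ge\tau_+$, then $\mathcal H_l$ is positive definite.
\item If $t_l\le\tau_-$, then $\mathcal H_l(x,y)+2(q\mu_l)^{-1}x^2$ is negative definite.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $q\mu_j=\e^{-s_j}$, with $s_j=\infty$ for $j>p$. Then $s_0=0$ and
\[ \mathcal H_l(x,y)=\sum_{j\not\equiv l}\frac{\Delta_j(x+yt_j)^2}{1-\e^{s_j-s_l}},\qquad s_j-s_{j-1}=\log\frac{q+j}{q-j}\ge\frac{2j}q=t_j-t_{j-1}\quad(1\le j\le p). \]
For odd $r\le l$, we pair the terms $j=l-r$ and $j=l+r$. Put $s_r^-=s_l-s_{l-r}$ and $s_r^+=s_{l+r}-s_l$. The increments of $s_j$ increase with $j$, so
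\[ s_r^+\ge s_r^-\ge\frac{r(2l+1-r)}q\ge\frac{rl}q. \]

1. After rescaling $y$, we may replace $(x+yt)^2$ by $\phi(t)=(x+yt/t_l)^2$ with $x^2+y^2=1$. For $j<l$, use $(1-\e^{-s})^{-1}=1+(\e^s-1)^{-1}$. The contribution of the summand $1$ is $t_l$ times a Riemann sum, with mesh $O(1/l)$, of $\int_0^1(x+yv)^2\dd v\ge1/16$. Since $t_l\ge2$ forces $l\to\infty$ as $p\to\infty$, this contribution is at least $t_l/20$ for large $p$.

For $r\le l$, we have $\Delta_{l+r}-\Delta_{l-r}=8r/q$, $\Delta_{l-r}\le4l/q$, and $(t_{l+r}-t_{l-r})/t_l\le4r/l$. Hence
\[ |\Delta_{l+r}\phi(t_{l+r})-\Delta_{l-r}\phi(t_{l-r})|\le Cr/q. \]
Since $s_r^+\ge s_r^-$, the remaining part of the pairs is at least
\[ -\frac Cq\sum_{r\ge1}\frac r{\e^{rl/q}-1}\ge-\frac{Cq}{l^2}\ge-\frac C{t_l}. \]
For $r>l$, we have $\Delta_{l+r}\phi(t_{l+r})\le Cr^5/(ql^4)$ and $s_{l+r}-s_l\ge r^2/q$. By $\e^s-1\ge s^4/24$, the unpaired terms contribute at least $-Cq^3/l^6\ge-C/t_l^3$. The total is at least $t_l/20-C/t_l-C/t_l^3$, which is positive if $\tau_+$ is large enough.

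2. Let $\phi(t)=(x+yt)^2$ with $x^2+y^2=1$, and let $t_l\le1/4$. For $r\le l$, we have $s_r^+\le(1+C/q)\,r(2l+1+r)/q$. Therefore
\[ \frac{\Delta_{l-r}}{s_r^-}\le\frac2r,\qquad\frac{\Delta_{l+r}}{s_r^+}\ge\frac2r\Bigl(1-\frac Cq\Bigr),\qquad|\phi(t_{l+r})-\phi(t_{l-r})|\le\frac{Crl}q. \]
The inequalities $(1-\e^{-s})^{-1}\le s^{-1}+1$ and $(\e^s-1)^{-1}\ge s^{-1}-1$ now show that each pair is at most $Cl/q$. The pairs sum to at most $Ct_l$.

As $\eta\to0$, the coefficient of $x^2$ in the form $\int_\eta^1\phi(t)(\e^t-1)^{-1}\dd t$ tends to $+\infty$. The other two coefficients have finite limits, and the limit for $y^2$ is positive. So we can fix $\eta\in(0,1)$ and $c>0$ such that
\[ \int_\eta^1\frac{\phi(t)}{\e^t-1}\,\dd t\ge3x^2+c\qquad\mbox{whenever }x^2+y^2=1. \]
Take $\tau_-<\eta/4$, so that $t_{2l}\le4t_l<\eta$. Each unpaired term is at most $-\Delta_j\phi(t_j)/(\e^{s_j}-1)\le0$. Keep only those with $\eta\le t_j\le1$, for which $s_j=t_j+O(1/q)$. They form a Riemann sum, and we obtain
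\[ \mathcal H_l(x,y)\le C\tau_--3x^2-c+o(1)\qquad\mbox{as }p\to\infty, \]
uniformly in $l,x,y$. Since $2(q\mu_l)^{-1}=2\e^{s_l}\le3$ for large $p$, it suffices to require $C\tau_-<c/2$.
\end{proof}

\subsection{Indices of order $\sqrt p$}

The eigenvalues $\mu_j$ are interpolated by the entire function
\[ \rho(t)=\prod_{l\ge q}\Bigl(1-\frac{qt}{l(l+1)}\Bigr), \]
which is strictly decreasing on $[0,t_q]$. Indeed, the identity $l(l+1)-j(j+1)=(l-j)(l+j+1)$ gives $\rho(t_j)=q\mu_j$ for all $j\ge0$. Since $\sum_{l\ge q}q/(l(l+1))=1$ and each summand is less than $1/q$, we have
\begin{equation}\label{rho}
\rho(t)=\e^{-t}+O(1/q)\ \mbox{ on compact subsets of }\mathbb C,\qquad|\rho(t_j)-\e^{-t_j}|\le\frac{t_j^2\e^{-t_j}}q\ \mbox{ for all }j\ge0.
\end{equation}
The second bound follows from $1-x^2\le(1-x)\e^x\le1$ on $[0,1]$ when $j\le q$, and it is trivial when $j>q$.

For $j$ of order $\sqrt q$, consecutive numbers $t_j$ are at a distance of order $q^{-1/2}$. The error $O(1/q)$ in the next lemma is smaller than this spacing, which is what will exclude repeated changes of order.

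\begin{lemma}\label{asym}
Let $J\subset(0,\infty)$ be a compact interval and let $\epsilon\in\{0,1\}$. Let $z>0$ satisfy $z-\epsilon\notin2\mathbb Z$ and $\tau=z(z+1)/q\in J$, and put $\lambda=\rho(\tau)/q$. Then, uniformly in $z$ as $q\to\infty$,
\begin{align*}
S_0^\epsilon(\lambda)&=\gamma\pi\cot\frac{\pi(z-\epsilon)}2+I(\tau)+O(1/q),\\
q\lambda\det H^\epsilon(\lambda)&=\bigl(A(\tau)+O(1/q)\bigr)S_0^\epsilon(\lambda)-B(\tau)+O(1/q),
\end{align*}
where $\gamma=-\rho(\tau)/\rho'(\tau)=1+O(1/q)$.
\end{lemma}
\begin{proof}
{\em Step 1: passage to the exponential.} By \eqref{rho} and Cauchy's estimates, the function
\[ \frac{(t-\tau)\rho(t)}{\rho(t)-\rho(\tau)}-\gamma\,\frac{t-\tau}{1-\e^{t-\tau}} \]
is $O(1/q)$ in $C^1([0,1+\max J])$. It vanishes at $t=\tau$ by the choice of $\gamma$. We divide by $t-\tau$, and we use the second bound in \eqref{rho} when $t_j>1+\max J$. This gives
\begin{equation}\label{compare}
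\Bigl|\frac{\mu_j}{\mu_j-\lambda}-\frac\gamma{1-\e^{t_j-\tau}}\Bigr|\le\frac Cq\,\e^{-t_j/2}\qquad\mbox{for all }j\ge0,\ j\equiv\epsilon.
\end{equation}

{\em Step 2: a quadrature rule.} The cells $[t_{j-1},t_{j+1}]$ with $j\equiv\epsilon$ partition $[0,\infty)$. The $j$th cell has length $\Delta_j$ and midpoint $t_j+1/q$, and $\Delta_j^2\le16(1+t_j)/q$. Suppose that $|\phi'(t)|\le C(1+t)^{-2}$ and $|\phi''(t)|\le C(1+t)^{-3}$. By the error bound for the midpoint rule, $\Delta_j\phi(t_j)$ differs from the integral over the cell by at most $Cq^{-1}\Delta_j(1+t_j)^{-2}$. Hence, uniformly in $N\equiv\epsilon$,
\begin{equation}\label{quad}
\sum_{j\le N,\ j\equiv\epsilon}\Delta_j\phi(t_j)=\int_0^{t_{N+1}}\phi(t)\dd t+O(1/q).
\end{equation}

{\em Step 3: the singular sum.} Write $(1-\e^x)^{-1}=-1/x+\omega(x)$. The function $\omega$ is smooth, has primitive $\log\varphi$, and $\omega(t-\tau)$ satisfies the bounds of Step~2. As $N\to\infty$,
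\[ \sum_{j\le N,\ j\equiv\epsilon}\Delta_j\omega(t_j-\tau)=\log t_{N+1}-\log\frac\tau{\e^\tau-1}+O(1/q)+o(1). \]
The other part is summed exactly, using $\Delta_j/(\tau-t_j)=-2/(j-z)-2/(j+z+1)$. With $\psi$ the digamma function,
\begin{align*}
\sum_{j\le N,\ j\equiv\epsilon}\frac{\Delta_j}{\tau-t_j}&=\psi\Bigl(\frac{\epsilon-z}2\Bigr)+\psi\Bigl(\frac{\epsilon+z+1}2\Bigr)-\log\frac{qt_{N+1}}4+o(1)\\
&=\pi\cot\frac{\pi(z-\epsilon)}2+\log\frac\tau{t_{N+1}}+O(1/q)+o(1).
\end{align*}
The second line uses $\psi(1-x)-\psi(x)=\pi\cot\pi x$, the expansion $\psi(x+\frac12)=\log x+O(x^{-2})$, and the identity $(z+1-\epsilon)(z+\epsilon)=q\tau$. Adding the two sums and applying \eqref{compare} proves the formula for $S_0^\epsilon$.

{\em Step 4: the determinant.} The sums $R_1=S_1^\epsilon-\tau S_0^\epsilon$ and $R_2=S_2^\epsilon-2\tau S_1^\epsilon+\tau^2S_0^\epsilon$ contain the factors $t_j-\tau$ and $(t_j-\tau)^2$, which remove the singularity. By \eqref{compare} and \eqref{quad},
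\[ R_1=\int_{-\tau}^\infty\frac{x\,\dd x}{1-\e^x}+O(1/q)=-P(\tau)+O(1/q),\qquad R_2=\int_{-\tau}^\infty\frac{x^2\,\dd x}{1-\e^x}+O(1/q)=Q(\tau)+O(1/q). \]
Insert these values and $q\lambda=\e^{-\tau}+O(1/q)$ in the identity
\[ q\lambda\det H^\epsilon=(\tau^2+q\lambda R_2)S_0^\epsilon+2\tau R_1+R_2-q\lambda R_1^2.\qedhere \]
\end{proof}

\subsection{Proof of Lemma~\ref{root}}

\begin{proof}[Proof of Lemma~{\rm\ref{root}}]
Put $w=I/(\pi^2+I^2)$ and $U=2\sigma P-Q$, so that $W=A-wB$ and $B=U+\e^{-\sigma}P^2$. For $v\ge0$, we have $1+v/2\le\varphi(v)\le1+v/2+v^2/12$. Integration gives
\begin{gather*}
1.644+\sigma+\frac{\sigma^2}4\le P\le1.645+\sigma+\frac{\sigma^2}4+\frac{\sigma^3}{36}\le2\e^{\sigma/2},\\
-2.405+\frac{\sigma^2}2+\frac{\sigma^3}6\le Q\le-2.404+\frac{\sigma^2}2+\frac{\sigma^3}6+\frac{\sigma^4}{48}.
\end{gather*}
From $U=2\zeta(3)+\pi^2\sigma/3+\int_0^\sigma(2\sigma-v)\varphi(v)\dd v$ we also get
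\[ U\ge2.404+3.28\sigma+\frac{3\sigma^2}2+\frac{\sigma^3}3,\qquad0<B\le\overline B:=6.405+3.29\sigma+\frac{3\sigma^2}2+\frac{\sigma^3}3+\frac{5\sigma^4}{144}. \]
Finally,
\begin{equation}\label{Aprime}
A'=2\sigma+\e^{-\sigma}(\sigma\varphi-Q),\qquad\sigma\varphi-Q\ge2.404+\sigma-\frac{\sigma^3}6-\frac{\sigma^4}{48}.
\end{equation}
The last polynomial is concave for $\sigma\ge0$. Its values at the endpoints show that it is positive on $[0,7/4]$ and greater than $3$ on $[\log2,7/4]$.

\medskip\noindent{\em Case 1: $0<\sigma\le\log2$.} Here $A$ and $\overline B$ increase, $|I|$ decreases, and $|w|\le\min(1/(2\pi),|I|/\pi^2)$. Evaluation at the endpoints gives the following upper bounds, which show that $W<0$.
\begin{center}
\begin{tabular}{lccc}
\toprule
interval&$A$&$B$&$|w|$\\
\midrule
$(0,0.4]$&$-1.38$&$8$&$0.16$\\
$[0.4,0.5]$&$-1.1$&$9.6$&$0.08$\\
$[0.5,\log2]$&$-0.57$&$9.6$&$0.05$\\
\bottomrule
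\end{tabular}
\end{center}

\noindent{\em Case 2: $\log2\le\sigma\le7/4$.} We prove that $W'>0$ by means of three inequalities.
\begin{itemize}[nolistsep,leftmargin=*]
\item $A'>0.21B$. By \eqref{Aprime}, $A'\ge2\sigma+3\e^{-\sigma}\ge1.43+1.48\sigma$. This linear function exceeds the convex function $0.21\overline B$ at both endpoints.
\item $B'\le B$. We have $B'-B=U'-U-2\e^{-\sigma}P(P-\varphi)$. Since $U'=2P+\sigma\varphi\le3.29+3\sigma+\sigma^2+5\sigma^3/36$, we get $U'-U<0.9$. Moreover,
\[ P(P-\varphi)\ge(1.644+\sigma)(0.644+\sigma/2)\ge1+\sigma\ge0.45\,\e^\sigma. \]
\item $w+w'\le0.21$. Here $0\le I\le1.56$, $I'=1+\e^{-I}$, and $\e^{-I}\le1-I+I^2/2-I^3/10$. Hence
\[ (\pi^2+I^2)(w+w')=I+I'-\frac{2I^2I'}{\pi^2+I^2}\le2+0.34I^2-0.1I^3\le0.21(\pi^2+I^2), \]
where the last step uses $0.13I^2-0.1I^3<0.04$.
\end{itemize}
Since $w\ge0$, it follows that $W'\ge A'-(w+w')B>0$.

\medskip\noindent{\em Case 3: $\sigma\ge7/4$.} Here $Q>0$, so $A\ge\sigma^2$. From $\varphi(v)=v+v/(\e^v-1)$ we obtain $P\le\pi^2/3+\sigma^2/2$ and $Q\ge\sigma^3/3-2.405$. Hence $B\le\frac23\sigma(\sigma^2+\pi^2)+6.405$. Also, $\sigma-(\e^\sigma-1)^{-1}\le I\le\sigma$ and $\sigma^2/(\e^\sigma-1)<0.8$. Therefore
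\[ \frac Ww\ge\sigma^2\Bigl(I+\frac{\pi^2}I\Bigr)-B\ge\frac13\sigma(\sigma^2+\pi^2)-7.21>0. \]

Thus $W$ is negative on $(0,\log2]$, has positive derivative on $[\log2,7/4]$, and is positive on $[7/4,\infty)$.
\end{proof}

\subsection{Proof of Theorem~\ref{T2}}\label{secT2}

\begin{proof}[Proof of Theorem~{\rm\ref{T2}}]
Let $k=1$. We show that there is a constant $C_0$ such that, for large $p$ and $1\le m\le p-2$,
\begin{equation}\label{signs}
\nu_{m+1}>d_m\ \mbox{ if }m\le x_p-C_0p^{-1/2},\qquad\nu_{m+1}<d_m\ \mbox{ if }m\ge x_p+C_0p^{-1/2}.
\end{equation}
For large $p$, this leaves at most one index undecided. Whatever happens at that index, the condition of Lemma~\ref{criterion} holds for some $\alpha$, and every such $\alpha$ obeys the stated bounds. So it suffices to prove \eqref{signs}.

Suppose that $t_{m-1}\le\tau_-$. By Lemma~\ref{extreme} with $l=m-1$, the matrix $H^m(\mu_{m-1})$ is negative definite, and Lemma~\ref{secular} gives $\nu_{m+1}>d_m$. Suppose next that $t_m\ge\tau_+$. By Lemma~\ref{extreme} with $l=m+1$, the matrix $H^m(\mu_{m+1})$ is positive definite, so $\nu_{m+1}<d_m$. Since $\tau_-<\sigma_*<\tau_+$, both conclusions agree with \eqref{signs} for large $p$.

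For the remaining indices, Lemma~\ref{secular} allows us to write
\[ d_m=\frac{\rho(\tau_m)}q,\qquad\tau_m=\frac{z_m(z_m+1)}q,\qquad m-1<z_m<m+1, \]
where $\tau_m$ lies in the interior of $J=[\tau_-,\tau_++1]$ for large $p$. For $z\in(m-1,m+1)$, let $\tau$ and $\lambda$ be as in Lemma~\ref{asym}, and put $T=\tan(\pi(z-m)/2)$. Then $T$ has the sign of $\mu_m-\lambda$. The cotangent in Lemma~\ref{asym} equals $-T$ for $\epsilon\equiv m-1$, and it equals $1/T$ for $\epsilon\equiv m$. The equation $S_0^{m-1}(d_m)=0$ therefore gives
\begin{equation}\label{phase}
\pi T=I(\tau)+O(1/q)
\end{equation}
at $z=z_m$, and by continuity in a neighborhood of $z_m$. For $z\ne m$ in this neighborhood, Lemma~\ref{asym} yields
\begin{equation}\label{TS}
\pi TS_0^m(\lambda)=\pi^2+I(\tau)^2+O(1/q),
\end{equation}
and hence, by \eqref{W},
\[ \pi Tq\lambda\det H^m(\lambda)=\bigl(\pi^2+I(\tau)^2\bigr)W(\tau)+O(1/q). \]
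By Lemma~\ref{root}, the quotient $W(\tau)/(\tau-\sigma_*)$ is bounded below on $J$ by a positive constant. Apply property~4 of Lemma~\ref{secular} with $\lambda$ slightly above or slightly below $d_m$. For a suitable constant $C_1$, we obtain
\begin{equation}\label{tausigns}
\nu_{m+1}>d_m\ \mbox{ if }\tau_m\le\sigma_*-C_1/q,\qquad\nu_{m+1}<d_m\ \mbox{ if }\tau_m\ge\sigma_*+C_1/q.
\end{equation}

It remains to express \eqref{tausigns} in terms of $m$. From \eqref{phase} and $z_m+\frac12=(q\tau_m+\frac14)^{1/2}$, we get
\[ m=\Phi(\tau_m)+O(q^{-1/2}),\qquad\Phi(\tau)=\sqrt{q\tau}-\frac12-\frac2\pi\arctan\frac{I(\tau)}\pi. \]
We have $\Phi(\sigma_*)=x_p+O(q^{-1/2})$, and $0<\Phi'\le C\sqrt q$ on $J$ for large $p$. If $|m-x_p|\ge C_0p^{-1/2}$ with $C_0$ large enough, then $\tau_m-\sigma_*$ has the sign of $m-x_p$ and absolute value at least $C_1/q$. Thus \eqref{tausigns} implies \eqref{signs}.
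\end{proof}

\subsection{Proof of Theorem~\ref{T3}}

\begin{proof}[Proof of Theorem~{\rm\ref{T3}}]
1. The quotient is now $\mathsf k/\mathsf m$. Replace $p$ by $r$ in the definitions of $\DD$ and $\NN$, and let $\hat d_m(r)$ and $\hat\nu_m^k(r)$ be the $\lceil m/2\rceil$th \emph{smallest} eigenvalues on $\DD^{m-1}$ and $\NN^{m-1}$. Eigenvalues that do not exist are set to $+\infty$. The constants give $\hat\nu_1^k(r)=0$. For $m\ge1$, the number $\hat\nu_{m+1}^k(r)$ is thus the $\lceil m/2\rceil$th smallest eigenvalue on the functions of mean zero in $\NN^m$. We claim that
\begin{equation}\label{chain}
\hat d_m(r)\le\hat\nu^0_{m+1}(r-1)\le\hat\nu^1_{m+1}(r-1)\le\hat d_m(r-2)\le\hat d_{m+2}(r),\qquad r\equiv m-1.
\end{equation}
If $u$ is real and $uu'$ vanishes at $0$ and $1$, then $\|u'\|^2=-\int_0^1uu''\le\|u\|\,\|u''\|$ in the $L^2$ norm. So the Rayleigh quotient of $u$ is at most that of $u'$. Differentiation maps $\DD^{m-1}$ in degree $r$ bijectively onto the mean-zero part of $\NN^m$ in degree $r-1$ with $k=0$. It also maps the mean-zero part of $\NN^m$ in degree $r-1$ with $k=1$ bijectively onto $\DD^{m-1}$ in degree $r-2$. The min--max principle gives the first and third inequalities in \eqref{chain}. The second comes from an inclusion of spaces, and the fourth from an inclusion of codimension at most one.

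We omit the argument when it equals $p$. If $p+m$ is odd, then $\hat\nu_{m+1}^k=\hat\nu_{m+1}^k(p-1)$, and \eqref{chain} with $r=p$ gives
\[ \hat d_m\le\hat\nu_{m+1}^k\le\hat d_{m+2}. \]
If $p+m$ is even, then $\hat d_m=\hat d_m(p-1)$, and \eqref{chain} with $r=p+1$, applied to $m$ and to $m+2$, gives
\[ \hat\nu_{m+1}^k\le\hat d_m\le\hat\nu_{m+3}^k. \]
By Lemma~\ref{reduction}, for $1\le m\le p-1$ we have $\hat d_m=\lambda_m(e_{p,k}(\theta_m))$ in the first case and $\hat d_m=\lambda_{m+1}(e_{p,k}(\theta_m))$ in the second. These are precisely the values selected by the stated pattern, so \eqref{exact} holds.

\medskip

2. Return to the quotient $\mathsf m/\mathsf c$, with $k=0$. By Lemma~\ref{criterion}, it suffices to prove $\nu_{m+1}>d_m$ for $1\le m\le p-1$. We use properties~1 and~2 of Lemma~\ref{secular}.

If $t_{m-1}\le\tau_-$, Lemma~\ref{extreme} with $l=m-1$ and $y=0$ gives $\nu_{m+1}>\mu_{m-1}>d_m$. If $t_m\ge\tau_+$, Lemma~\ref{extreme} with $l=m$ gives $S_0^{m-1}(\mu_m)>0$, so $d_m<\mu_m<\nu_{m+1}$.

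For the remaining indices, note that $d_m$ does not depend on $k$, and take $z=z_m$ in the notation of Section~\ref{secT2}. If $T\ge0$, then $d_m\le\mu_m<\nu_{m+1}$. If $T<0$, then \eqref{phase} gives $\e^\tau\le2+O(1/q)$. By \eqref{phase} and \eqref{TS},
\[ \pi T\Bigl(\frac2{qd_m}+S_0^m(d_m)\Bigr)=\pi^2+I(\tau)^2+2\e^\tau I(\tau)+O(1/q)\ge\pi^2-\e^{2\tau}+O(1/q)>0 \]
for large $p$. The expression in parentheses is therefore negative, and $\nu_{m+1}>d_m$.
\end{proof}

\section{Numerical examples}\label{examples}

The following two examples are not used in the proofs.

\begin{example}\label{six}
Let $p=6$ and $k=1$, and multiply $G$ by $12012$ to clear the denominators. In bases that are orthonormal for $\mathsf c$, the matrices of $\mathsf m$ on $\DD^1$ and $\NN^0$ become
\[ \begin{bmatrix}468&273\\273&195\end{bmatrix},\qquad Y=\begin{bmatrix}2403&721&308\sqrt2\\721&645&350\sqrt2\\308\sqrt2&350\sqrt2&400\end{bmatrix}. \]
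In these units, $d_2=(663+273\sqrt5)/2<637$. The diagonal of $Y$ shows that $\nu_5<638<\nu_1$. Since $\det(Y-638)=-2076228$, we have $\nu_3>638>d_2$. By Lemma~\ref{criterion}, the pattern $\EE(1)$ is not exact. As \eqref{oeis} gives $\alpha_6=1$, the rule as printed in \cite[Theorem~A.2]{source} already fails at $p=6$. The next example suggests that this early failure is only a slip in indexing.
\end{example}

\begin{example}
The Taylor series of $\varphi$ gives $W(1.16)\approx-0.0011$ and $W(1.17)\approx0.012$, and then
\[ \sigma_*\approx1.1609,\qquad\kappa_*\approx0.6559. \]
The number $x_p$ reaches the value $m$ at $p=(m+\kappa_*)^2/\sigma_*$. Suppose instead that $a(m)$ is read as the number of consecutive degrees, starting from $p=3$, for which $\alpha=m$. Then the value $m$ is first taken at $p=3+a(1)+\ldots+a(m-1)$. Table~\ref{tab} compares these two formulas.

\begin{table}[ht]
\centering
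\caption{Thresholds given by the asymptotic law and by the sequence A186348.}\label{tab}
\begin{tabular}{lrrrrrrrrrrr}
\toprule
$m$&2&3&4&5&6&7&8&9&10&11&20\\
\midrule
$(m+\kappa_*)^2/\sigma_*$&6.1&11.5&18.7&27.6&38.2&50.5&64.5&80.3&97.8&117.0&367.5\\
$3+\sum_{i<m}a(i)$&6&12&19&28&39&51&65&81&98&116&345\\
\bottomrule
\end{tabular}
\end{table}

The re-indexed rule agrees with $\lfloor x_p\rfloor$ for all $3\le p\le115$ except $p=6$. This indicates why A186348 emerged from computations with $p\le100$. The two formulas separate at $p=116$. By Corollary~\ref{false}, the re-indexed rule also fails for every sufficiently large $p$.
\end{example}

\section{Conclusions}\label{conc}

For $C^0$ and $C^1$ B-splines, the endpoints in the exact sampling formulas are determined by the relative order of the Dirichlet and Neumann eigenvalues of one element. For the generalized eigenvalue problem, this order depends only on parity, in every degree. For the mass matrices of large degree, it is constant in the $C^0$ case and changes exactly once in the $C^1$ case, at the index $\sqrt{\sigma_*p}+O(1)$.

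Two points remain open. First, we have not made the lower bounds on $p$ in Theorem~\ref{T2} and in the second part of Theorem~\ref{T3} explicit. The existence of an exact pattern $\EE(\alpha)$ and the exactness of the $C^0$ mass pattern are thus unproved for finitely many degrees, although \eqref{exact} reduces each degree to a finite computation. Second, Theorem~\ref{T1} provides an exact pattern for the stiffness matrices in every degree, but we have no closed formula for it.

\end{document}
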